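# The Gap Between Benson's Algorithm and Its Dual Variant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Benson's outer approximation algorithm describes the outcome set of a multiobjective linear programme by inequalities, and its dual variant describes it by points. We bound what either can gain over the other when the problem is solved to an additive error $\varepsilon$. For a fixed number $p$ of objectives and nondominated extreme points in the unit cube, their numbers of cuts differ by a factor of at most $\varepsilon^{-(\sqrt p-1)^2/2}$, up to powers of $\log(1/\varepsilon)$. The exponent is optimal when $p$ is a square, and it exceeds the optimal one by less than $1/2$ for every $p$. The proof rests on an upper bound theorem for polyhedra whose right-hand sides are perturbed by Gumbel noise. The same theorem bounds the volume entropy of a Hilbert geometry in terms of the vertex approximability of its convex body.

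**Keywords:** Multiobjective optimization, geometric duality, outer approximation, upper bound theorem, approximation of convex bodies.

**MSC Classification:** 90C29, 90C05, 52A27, 52B05.

## 1 Introduction

A multiple objective linear programme can be solved in objective space in two ways. The algorithm of Benson (1998) cuts down a polyhedron containing the primal outcome set. The variant of Ehrgott, Löhne and Shao (2012) does the same for the dual outcome set of Heyde and Löhne (2008). In the experiments of Ehrgott et al., the faster method was the one whose outcome set had fewer facets. This raises the question of how unequal the two sides can be.

For exact solutions, the upper bound theorem of McMullen (1970) shows that $n$ facets on one side allow $O(n^{\lfloor p/2\rfloor})$ on the other. Large problems, however, are solved only to an error $\varepsilon$ (Shao and Ehrgott, 2008; Hamel et al., 2014). Then $O(\varepsilon^{-(p-1)/2})$ inequalities suffice (Dudley, 1974), and so do that many points (Bronshteyn and Ivanov, 1975). Arya et al. (2022) obtain the same order for the total number of faces. These two kinds of bounds together limit the ratio between the smallest primal and dual descriptions to

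$$O\big(\varepsilon^{-(p-1)(1-1/\lfloor p/2\rfloor)/2}\big). \tag{1}$$

We prove a bound that involves size and accuracy jointly. Fix $p$ and assume that the nondominated extreme points lie in $[0,1]^p$. If one of the two algorithms reaches the error $\varepsilon$ with $n$ cuts, then for every $\theta\in(0,p]$ the other makes at most

$$n^{\theta}\,\varepsilon^{-(\sqrt p-\sqrt\theta)^2/2}$$

cuts, up to powers of $\log(1/\varepsilon)$. This holds for every rule of selecting vertices. Equivalently, $\varepsilon^{-a}$ cuts on one side allow at most $\varepsilon^{-pa/(2a+1)}$ on the other, again up to logarithms. This trade-off is attained whenever $2a+1$ is a divisor of $p$.

The choice $\theta=1$ replaces the exponent in (1) by $(\sqrt p-1)^2/2$, which is smaller for all $p\ge4$. Examples reach the exponent $\lfloor(\sqrt p-1)^2\rfloor/2$ in both directions. For nonsquare $p\ge5$ the exact value remains open. Our results count cuts and not running time, which also depends on the number of vertices tested.

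The same question has arisen in convex geometry. Vernicos and Walsh (2021) show that the volume entropy of a Hilbert geometry is twice the flag approximability of its convex body. They leave open how vertex, facet and flag approximability are related. We bound the third in terms of either of the first two.

The closest earlier result that we know is due to Amenta et al. (2012). They bound the Delaunay triangulation of a well-spaced sample of a fixed polyhedron. Their exponents are those of our examples, which are modelled on theirs, but our upper bound makes no assumption on how the points are distributed. Devillers et al. (2016) study convex hulls of perturbed point sets in the sense of smoothed analysis. For two objectives, Daskalakis et al. (2016) compare the chord algorithm with the smallest approximation. Sources for the tools are given where they are used.

Section 2 fixes notation, and Section 3 states the two algorithms. Section 4 contains the main argument, a bound on the number of vertices of a perturbed polyhedron. We apply it to the algorithms in Section 5 and to convex bodies in Section 6. Section 7 gives the extremal examples.

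## 2 Preliminaries

The dimension $p\ge2$ is fixed. Unless stated otherwise, $C$ denotes constants that depend only on $p$ and may change from line to line. Logarithms are natural. We write $[p]=\{1,\dots,p\}$, $e$ for the vector of ones, $e^k$ for the unit vectors and $\mathcal B$ for the Euclidean unit ball. For a vector $c$ and an index set $S$ we put $c(S)=\sum_{i\in S}c_i$ and $c^S=\prod_{i\in S}c_i$. We abbreviate

$$\gamma(\theta):=\tfrac12(\sqrt p-\sqrt\theta)^2 .$$

For vectors $z_i\in\mathbb R^p$, let $\operatorname{vol}(z_S)$ be the $|S|$-dimensional volume of the parallelepiped spanned by $(z_i)_{i\in S}$, with $\operatorname{vol}(z_\emptyset)=1$. The Cauchy–Binet formula gives

$$\det\Big(I+\sum_i c_iz_iz_i^T\Big)=\sum_S c^S\operatorname{vol}(z_S)^2 . \tag{2}$$

Shannon entropy is denoted by $\operatorname H$ and mutual information by $\operatorname{MI}$. We apply them only to random variables with finitely many values.

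We write $A\preceq Q$ if $Q-A$ is positive semidefinite. The following lemma allows us to round ellipsoids.

**Lemma 2.1** *Let $N=p^2+1$. There is a set $\mathcal N$ of positive definite $p\times p$ matrices such that, for every positive definite $A$,*

(i) *some $Q\in\mathcal N$ satisfies $A\preceq Q\preceq4A$,*

(ii) $\sum_{Q\in\mathcal N,\ Q\succeq A}(\det A/\det Q)^N\le C$.

**Proof.** Take a maximal set $\mathcal N$ in which no two distinct members satisfy $Q/2\preceq Q'\preceq2Q$. Maximality, applied to $2A$, gives (i).

The defining condition is invariant under congruence, so in (ii) we may assume $A=I$. Distinct members $Q,Q'\succeq I$ differ by more than $1/2$ in operator norm. If $Q\succeq I$ and $2^k\le\det Q<2^{k+1}$, then $\|Q\|<2^{k+1}$, so there are at most $C2^{kp^2}$ such members. Summing over $k\ge 0$ proves (ii). $\square$

## 3 Geometric Duality and the Two Algorithms

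Consider the problem of minimizing $Px\in\mathbb R^p$ over $\mathcal X=\{x:Ax\ge b\}\neq\emptyset$. Its extended outcome set is $\mathcal P=P(\mathcal X)+\mathbb R^p_{\ge}$. We assume that $\mathcal P$ is bounded below and that the objectives are scaled so that

$$\operatorname{vert}\mathcal P\subseteq[0,1]^p. \tag{3}$$

As in Ehrgott et al. (2012), put

$$\lambda(v):=\Big(v_1,\dots,v_{p-1},1-\sum_{i<p}v_i\Big)^T,\qquad \varphi(y,v):=\lambda(v)^Ty-v_p .$$

By linear programming duality, the extended dual outcome set is

$$\mathcal D=\{v:\lambda(v)\ge0,\ \varphi(y,v)\ge0\text{ for all }y\in\mathcal P\}.$$

The function $\varphi$ is affine in each argument, and

$$\varphi(y+ze,v)=\varphi(y,v)+z=\varphi(y,v-ze^p). \tag{4}$$

Finite sets $W\subseteq\mathcal D$ and $Y\subseteq\mathcal P$ define outer approximations

$$\begin{aligned}\mathcal S(W)&:=\{y:\varphi(y,v)\ge0\text{ for all }v\in W\}\supseteq\mathcal P,\\ \mathcal S^*(Y)&:=\{v:\lambda(v)\ge0,\ \varphi(y,v)\ge0\text{ for all }y\in Y\}\supseteq\mathcal D.\end{aligned}$$

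We call $W$ a *primal $\varepsilon$-description* if $\mathcal S(W)+\varepsilon e\subseteq\mathcal P$. We call $Y$ a *dual $\varepsilon$-description* if $\mathcal S^*(Y)-\varepsilon e^p\subseteq\mathcal D$, that is, if $Y$ solves every weighted sum problem to within $\varepsilon$. The smallest sizes of such sets are denoted by $F(\varepsilon)$ and $V(\varepsilon)$, respectively. They are the approximate counterparts of the numbers of facets and vertices of $\mathcal P$.

We use the algorithms in the form of Hamel et al. (2014), where boundary points are found along a fixed direction. The original line search is treated in Remark 5.5.

**Algorithm 1 (primal).**

(i1) Let $W$ consist of the $p$ points of $\mathcal D$ that give the inequalities $y_k\ge\min\{y'_k:y'\in\mathcal P\}$.

(k1) Choose a vertex $s$ of $\mathcal S(W)$ with $s+\varepsilon e\notin\mathcal P$. If there is none, stop.

(k2) Compute the optimal value $z$ and an optimal solution $(u,\lambda)$ of
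$$\max\{b^Tu-s^T\lambda:(u,\lambda)\ge0,\ A^Tu=P^T\lambda,\ e^T\lambda=1\}.$$
Set $y:=s+ze$ and $v:=(\lambda_1,\dots,\lambda_{p-1},b^Tu)^T$.

(k3) Add $v$ to $W$ and go to (k1).

**Algorithm 2 (dual).**

(i1) Let $Y:=\{Px\}$, where $x$ solves some weighted sum problem.

(k1) Choose a vertex $s$ of $\mathcal S^*(Y)$ with $s-\varepsilon e^p\notin\mathcal D$. If there is none, stop.

(k2) Compute a minimizer $x$ of $\lambda(s)^TPx$ over $\mathcal X$. Set $y:=Px$, $z:=s_p-\lambda(s)^Ty$ and $v:=s-ze^p$.

(k3) Add $y$ to $Y$ and go to (k1).

Let $K_1$ and $K_2$ be the numbers of cuts in a run, that is, the final sizes of $W$ and $Y$. At termination these sets are $\varepsilon$-descriptions, so

$$F(\varepsilon)\le K_1,\qquad V(\varepsilon)\le K_2. \tag{5}$$

**Proposition 3.1** *The pairs $(y,v)$ computed in step (k2) of either algorithm satisfy $y\in\mathcal P$, $v\in\mathcal D$ and $\varphi(y,v)=0$. Any two pairs from one run satisfy*

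$$\varphi(y,v')+\varphi(y',v)>\varepsilon. \tag{6}$$

**Proof.** In Algorithm 1, duality shows that $z$ is the least number with $s+ze\in\mathcal P$. In Algorithm 2, it is the least number with $s-ze^p\in\mathcal D$. In both cases $z>\varepsilon$, and the first statement follows from the definitions.

Let $(y',v')$ be the earlier pair. Both terms in (6) are nonnegative. By (4), the first is $\varphi(s,v')+z\ge z$ in Algorithm 1, and the second is $\varphi(y',s)+z\ge z$ in Algorithm 2. $\square$

## 4 Vertices of a Perturbed Polyhedron

In this section $a_1,\dots,a_n\in\mathbb R^p$ are unit vectors, $b_1,\dots,b_n$ are arbitrary reals, and $0<\varepsilon\le1/2$. Let $E_1,\dots,E_n$ be independent exponential random variables with mean one, so that each $-\log E_i$ has the Gumbel distribution. Put

$$\tilde\Pi:=\{x\in\mathbb R^p:a_i^Tx\le b_i+\varepsilon\log E_i,\ i=1,\dots,n\}.$$

We shall bound the expected number of vertices of $\tilde\Pi$ in $\mathcal B$. Define

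$$w_i(x):=\exp\frac{a_i^Tx-b_i}{\varepsilon},\qquad Z(x):=\sum_{i=1}^nw_i(x).$$

For $\sigma=(\sigma_1,\dots,\sigma_p)\in[n]^p$ and $t\in\mathbb R^p$ let

$$\mu(\sigma):=\int_{\mathcal B}\exp(-Z(x))\prod_{k=1}^pw_{\sigma_k}(x)\,dx,\qquad A_\sigma(t):=I+\sum_{k=1}^p\exp(2t_k)\,a_{\sigma_k}a_{\sigma_k}^T .$$

For $S\subseteq[p]$ we write $\operatorname{vol}_\sigma(S)$ for the volume spanned by $(a_{\sigma_k})_{k\in S}$. Finally, $L:=\log(1/\varepsilon)$.

**Lemma 4.1** *The expected number of vertices of $\tilde\Pi$ in $\mathcal B$ is at most*

$$\varepsilon^{-p}\sum_\sigma\mu(\sigma)\operatorname{vol}_\sigma([p]). \tag{7}$$

*Moreover, $\sum_\sigma\mu(\sigma)\le C$.*

**Proof.** The $i$-th inequality holds at $x$ if and only if $E_i\ge w_i(x)$. Let $\sigma$ index linearly independent normals. The point $x$ at which these $p$ inequalities are tight is determined by $E_{\sigma_k}=w_{\sigma_k}(x)$, $k\in[p]$. By a change of variables it has the density

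$$\varepsilon^{-p}\operatorname{vol}_\sigma([p])\prod_kw_{\sigma_k}(x)\exp(-w_{\sigma_k}(x)).$$

Given $x$, the other inequalities hold independently with probabilities $\exp(-w_i(x))$. Integrating over $\mathcal B$ and summing over $\sigma$ gives (7). Also $\sum_\sigma\mu(\sigma)=\int_{\mathcal B}Z^p\exp(-Z)\,dx\le C$. $\square$

To estimate (7) we group the tuples $\sigma$ by the rounded matrix $A_\sigma(t)$. The next lemma shows that each group has little mass. The one after it shows that the groups are few, in the sense of entropy, unless the indices $\sigma_k$ carry much information about them.

The first proof uses the injectivity of a gradient map, as in Minty (1962) and in the moment map arguments of Gromov (1990).

**Lemma 4.2** *For every $t\in\mathbb R^p$ and $Q\succeq I$,*

$$\sum_{\sigma:\,A_\sigma(t)\preceq Q}\mu(\sigma)\,\det A_\sigma\Big(\frac{t+Le}2\Big)\le C\sqrt{\det Q}.$$

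**Proof.** Let $\mathcal E=\{x:x^TQ^{-1}x\le1\}\supseteq\mathcal B$ and $c_i=(a_i^TQ^{-1}a_i)^{-1/2}$. Then $c_ia_i\in\mathcal E$, and $A_\sigma(t)\preceq Q$ implies $\exp(t_k)\le c_{\sigma_k}$ for all $k$. The map

$$\Phi(x):=x+\sum_ic_iw_i(x)a_i$$

is the gradient of the strictly convex function $\frac12\|x\|^2+\varepsilon\sum_ic_iw_i(x)$, so it is injective. Its Jacobian determinant is

$$J(x)=\det\Big(I+\varepsilon^{-1}\sum_ic_iw_i(x)a_ia_i^T\Big).$$

If $x\in\mathcal B$ and $Z(x)\le m$, then $\Phi(x)\in(m+1)\mathcal E$. Hence

$$\int_{\mathcal B\cap\{Z\le m\}}J\,dx\le C(m+1)^p\sqrt{\det Q}. \tag{8}$$

By (2), the sum in the lemma is at most the integral over $\mathcal B$ of

$$\exp(-Z)\sum_{S\subseteq[p]}\ \sum_{\sigma\in[n]^p}\ \prod_{k=1}^pw_{\sigma_k}\prod_{k\in S}\frac{c_{\sigma_k}}\varepsilon\ \operatorname{vol}_\sigma(S)^2 .$$

For $|S|=q$, the indices outside $S$ contribute the factor $Z^{p-q}$. Those in $S$ contribute $q!$ times the terms of cardinality $q$ in the expansion (2) of $J$. The integrand is therefore at most $p!\,(1+Z)^p\exp(-Z)J$. Now apply (8) on the sets $\{m-1<Z\le m\}$ and sum over $m\ge1$. $\square$

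The next lemma is related to the entropy inequalities for matroid bases of Anari et al. (2018). The vectors in it need not be stochastically independent.

**Lemma 4.3** *Let $B\subseteq[p]$. Let $z_k\in\mathbb R^p$, $k\in B$, and $Q\in\mathcal N$ be random, with finitely many values. Suppose that always*

$$I\preceq Q,\qquad z_kz_k^T\preceq Q\ \ (k\in B),\qquad\det Q\le\kappa\operatorname{vol}(z_B)^2 .$$

*Then $\operatorname H(Q)\le\sum_{k\in B}\operatorname{MI}(z_k;Q)+C$, where $C$ depends only on $p$ and $\kappa$.*

**Proof.** Let $\Omega$ be the set of pairs $\alpha=(k,\zeta)$ such that $\zeta$ is a value of $z_k$. Write $\zeta_\alpha=\zeta$ and $c_\alpha=\Pr(z_k=\zeta)$.

Fix a value of $Q$. Put $\nu_\alpha=\Pr(z_k=\zeta\mid Q)$ and $\Omega_Q=\{\alpha:\nu_\alpha>0\}$. On $\Omega_Q$ let $\rho_\alpha=c_\alpha/\nu_\alpha$, and define

$$d_Q:=-\sum_{\alpha\in\Omega_Q}\nu_\alpha\log\rho_\alpha .$$

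The expectation of $d_Q$ is $\sum_{k\in B}\operatorname{MI}(z_k;Q)$.

Take $N$ from Lemma 2.1. The concavity of $\log\det$ and the term $S=B$ of (2) give

$$\begin{aligned}\log\det\Big(I+\sum_{\alpha\in\Omega_Q}\nu_\alpha\rho_\alpha^{1/N}\zeta_\alpha\zeta_\alpha^T\Big)&\ge\mathbb E\Big[\log\det\Big(I+\sum_{k\in B}\rho_{(k,z_k)}^{1/N}z_kz_k^T\Big)\,\Big|\,Q\Big]\\&\ge-\frac{d_Q}N+\log\frac{\det Q}\kappa .\end{aligned}$$

Expanding the left side by (2), we obtain

$$\exp(-d_Q/N)\le\kappa\sum_{S\subseteq\Omega_Q,\,|S|\le p}\nu^S(\rho^S)^{1/N}\,\frac{\operatorname{vol}(\zeta_S)^2}{\det Q}.$$

Since $\sum_S\nu^S\le\prod_\alpha(1+\nu_\alpha)\le\exp(p)$, Hölder's inequality yields

$$\exp(-d_Q)\le C\sum_{S\subseteq\Omega_Q,\,|S|\le p}c^S\Big(\frac{\operatorname{vol}(\zeta_S)^2}{\det Q}\Big)^N. \tag{9}$$

We sum (9) over the values of $Q$. For fixed $S$ put $A_S=(I+\sum_{\alpha\in S}\zeta_\alpha\zeta_\alpha^T)/(p+1)$. Then $\operatorname{vol}(\zeta_S)^2\le C\det A_S$, and $S\subseteq\Omega_Q$ implies $A_S\preceq Q$. Lemma 2.1 (ii) gives

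$$\sum_Q\exp(-d_Q)\le C\sum_{S\subseteq\Omega}c^S\le C.$$

Finally, by Jensen's inequality,

$$\operatorname H(Q)-\mathbb E\,d_Q=\mathbb E\log\frac{\exp(-d_Q)}{\Pr(Q)}\le\log\sum_Q\exp(-d_Q)\le C.\qquad\square$$

The exponent $\gamma(\theta)$ comes from the following inequality.

**Lemma 4.4** *Let $0<\vartheta\le1$. Put $f(x)=1-\vartheta/x$ for $x>\vartheta$ and $f(x)=0$ otherwise. Every nondecreasing function $u:[0,L)\to[0,1]$ satisfies*

$$\int_0^Lf(u(s))\Big(u\big(\tfrac{s+L}2\big)-u(s)\Big)ds\le\frac L2(1-\sqrt\vartheta)^2 .$$

**Proof.** Let $\tau(s)=(s+L)/2$. The intervals $\tau^j([0,L/2))$, $j\ge0$, partition $[0,L)$. With $x_j=u(\tau^j(s))$, the integral equals

$$\int_0^{L/2}\sum_{j\ge0}2^{-j}f(x_j)(x_{j+1}-x_j)\,ds .$$

Put $\psi(x)=\max\{0,\sqrt x-\sqrt\vartheta\}^2$. The term $j=0$ is at most $\psi(x_1)$, because for $x_0>\vartheta$ it equals

$$x_1+\vartheta-x_0-\vartheta x_1/x_0\le x_1+\vartheta-2\sqrt{\vartheta x_1}.$$

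The function $\psi$ is convex, and $\psi'(x)=1-\sqrt{\vartheta/x}\ge f(x)/2$ for $x>\vartheta$. So each term with $j\ge1$ is at most $\psi(x_{j+1})-\psi(x_j)$. The sum is therefore at most $\psi(1)$. $\square$

**Theorem 4.5** *For every $\theta\in(0,p]$, the expected number of vertices of $\tilde\Pi$ in any given ball of radius one is at most*

$$C\,L^{2^p}\,n^\theta\,\varepsilon^{-\gamma(\theta)}.$$

**Proof.** After a translation the ball is $\mathcal B$, and it suffices to bound (7).

*Step 1: Fixing a type.* By Lemma 4.1, the tuples with $\operatorname{vol}_\sigma([p])\le\varepsilon^p$ contribute at most $C$. For the others, all numbers $\operatorname{vol}_\sigma(S)$ lie in $[\varepsilon^p,1]$. Call the function $\omega(S)=\lfloor-\log\operatorname{vol}_\sigma(S)\rfloor$ the *type* of $\sigma$. There are at most $(pL+1)^{2^p}$ types.

Fix a type that occurs. Let $\mathcal T$ be the set of its tuples and $X$ their contribution to (7). We have to show that

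$$\log X\le\theta\log n+\gamma(\theta)L+C. \tag{10}$$

Define the convex function

$$R(t):=\max_{S\subseteq[p]}\big(t(S)-\omega(S)\big),$$

and call $S$ *active* at $t$ if it attains the maximum. We have $R\ge0$ and $R(0)=0$. By (2),

$$\big|\log\det A_\sigma(t)-2R(t)\big|\le C\qquad(\sigma\in\mathcal T,\ t\in\mathbb R^p). \tag{11}$$

Taking $S=[p]$ shows that $X\le\mu(\mathcal T)\exp R(Le)$.

*Step 2: Two entropy estimates.* Draw $\sigma\in\mathcal T$ with probability $\mu(\sigma)/\mu(\mathcal T)$. For $t\in\mathbb R^p$ choose $Q_t\in\mathcal N$, as a function of $\sigma$, with $A_\sigma(t)\preceq Q_t\preceq4A_\sigma(t)$. By Lemma 4.2 and (11), each value of $Q_t$ has probability at most

$$\frac C{\mu(\mathcal T)}\exp\Big(R(t)-2R\big(\tfrac{t+Le}2\big)\Big).$$

The entropy is at least the negative logarithm of the largest probability. Hence

$$\log X\le\operatorname H(Q_t)+R(t)-2R\big(\tfrac{t+Le}2\big)+R(Le)+C. \tag{12}$$

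If $B$ is active at $t$, then by (11) the vectors $z_k=\exp(t_k)a_{\sigma_k}$, $k\in B$, satisfy the assumptions of Lemma 4.3 with $Q=Q_t$ and $\kappa\le C$. These assumptions hold for every $\sigma\in\mathcal T$, so they remain true after conditioning on any function $G$ of $\sigma$. Every subgradient $g$ of $R$ at $t$ is a convex combination of incidence vectors of active sets. Averaging over these sets, and using that $z_k$ is a function of $\sigma_k$, we get

$$\operatorname H(Q_t\mid G)\le\sum_{k=1}^pg_k\operatorname{MI}(\sigma_k;Q_t\mid G)+C. \tag{13}$$

*Step 3: Choosing the parameters.* We look for parameters $t$ at which no coefficient $g_k$ is large. This balancing is in the spirit of Forster's (2002) scaling. For $s\le L$ let

$$r(s):=\tfrac1p\min\{R(t):t\le Le,\ e^Tt=ps\}.$$

The epigraph of $r$ is a linear image of a polyhedron given by $2^p+p$ inequalities. So $r$ is convex and piecewise linear, with at most $C$ pieces. We have $r\ge0=r(0)$. Also $r(L)-r(s)\le L-s$, because $R(Le)-R(t)\le e^T(Le-t)$ for $t\le Le$.

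Let $0=s_0<s_1<\dots<s_l=L$ divide $[0,L]$ into the linear pieces of $r$, and let $u_j$ be the slope on $[s_{j-1},s_j]$. Then $0\le u_1\le\dots\le u_l\le1$. Let $t^j$ attain the minimum for $s=s_j$, with $t^0=0$.

For $j\ge1$, $u_j$ is a subgradient of $r$ at $s_j$. Thus $t^j$ minimizes $R(t)-u_je^Tt$ subject to $t\le Le$. By the optimality conditions, $R$ has a subgradient $g\le u_je$ at $t^j$.

Put $G_j=(Q_{t^1},\dots,Q_{t^j})$ and $h_j=\operatorname H(G_j)$, with $h_0=0$. Inequality (13) gives

$$h_j-h_{j-1}\le u_j\sum_{k=1}^p\operatorname{MI}(\sigma_k;Q_{t^j}\mid G_{j-1})+C\qquad(1\le j\le l). \tag{14}$$

Let $\Delta(s):=r(s)-2r(\frac{s+L}2)+r(L)$. The point $(t^j+Le)/2$ is feasible in the definition of $r(\frac{s_j+L}2)$, so (12) gives

$$\log X\le h_j+p\Delta(s_j)+C\qquad(0\le j\le l). \tag{15}$$

For $j=0$ we have used $\operatorname H(Q_0)\le C$. This follows from (13), since the empty set is active at $0$.

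*Step 4: Averaging.* Take $f$ from Lemma 4.4 with $\vartheta=\theta/p$. Set $m_0=1$, $m_j=1-f(u_j)$ for $1\le j\le l$, and $m_{l+1}=0$. The numbers $m_j-m_{j+1}$, $0\le j\le l$, are nonnegative and sum to one. Average (15) with these weights and sum by parts. As $\Delta(L)=0$, the result is

$$\log X\le\sum_{j=1}^lm_j(h_j-h_{j-1})+p\sum_{j=1}^lf(u_j)\big(\Delta(s_{j-1})-\Delta(s_j)\big)+C. \tag{16}$$

We have $m_ju_j\le\vartheta$. By (14) and the chain rule, the first sum is at most

$$\vartheta\sum_{k=1}^p\operatorname{MI}(\sigma_k;G_l)+C\le\theta\log n+C.$$

Let $u$ be the right derivative of $r$. Then $-\Delta'(s)=u(\frac{s+L}2)-u(s)$ almost everywhere, so the second sum in (16) is the integral in Lemma 4.4. Its contribution is at most $p\frac L2(1-\sqrt\vartheta)^2=\gamma(\theta)L$. This proves (10). $\square$

## 5 Comparison of the Primal and the Dual Algorithm

In the next two propositions, $\mathcal A\subseteq\mathbb R^p$ is a convex body that contains a ball of radius $1/\rho$ and has diameter at most $\rho$. Constants may depend on $p$ and $\rho$. In the proofs we place the centre of that ball at the origin and use unit normals.

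**Proposition 5.1** *Let $0<\varepsilon\le1$ and $0<\theta\le p$. Let $\Pi$ be given by $n$ inequalities, with $\mathcal A\subseteq\Pi\subseteq\mathcal A+\varepsilon\mathcal B$. Then there is a simple polytope $\tilde\Pi$ with $\mathcal A\subseteq\tilde\Pi\subseteq\mathcal A+2\varepsilon\mathcal B$ that has at most $n$ facets and at most*

$$C\big(\log(4n/\varepsilon)\big)^Cn^\theta\varepsilon^{-\gamma(\theta)}$$

*vertices.*

**Proof.** Write $\Pi=\{x:a_i^Tx\le b_i\}$, so that $b_i\ge1/\rho$. Put $\beta=\varepsilon/(2\rho(\rho+1))$ and $\varepsilon'=\beta/\log(4n)$. Define $\tilde\Pi$ by the right-hand sides $b_i+\beta+\varepsilon'\log E_i$.

With probability at least $1/2$ we have $|\log E_i|\le\log(4n)$ for all $i$. In that case

$$\Pi\subseteq\tilde\Pi\subseteq(1+2\beta\rho)\Pi\subseteq\Pi+\varepsilon\mathcal B .$$

Almost surely no point is tight for $p+1$ of the inequalities, so $\tilde\Pi$ is simple. Cover $(\rho+2)\mathcal B$ by $C$ unit balls and apply Theorem 4.5 with $\varepsilon'$. By Markov's inequality, the number of vertices in $(\rho+2)\mathcal B$ satisfies the stated bound with probability at least $3/4$. Hence some outcome has all the required properties. $\square$

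The next statement is a discrete analogue of the bound of Vernicos and Walsh (2021, Theorem 17) on the volume of Hilbert balls in polytopes.

**Proposition 5.2** *Let $0<\delta\le\varepsilon\le1$, and let $\tilde\Pi$ be a simple polytope with $\mathcal A\subseteq\tilde\Pi\subseteq\mathcal A+2\varepsilon\mathcal B$. Consider a family of pairs $(x,f)$, where $x\in\mathcal A$ and $f$ is affine with $\|\nabla f\|\le\rho$, $f\ge0$ on $\mathcal A$ and $f(x)=0$. Suppose that any two members satisfy $f(x')+f'(x)>\delta$. Then the family has at most*

$$C\Big(\frac\varepsilon\delta\log\frac2\delta\Big)^p\,|\operatorname{vert}\tilde\Pi|$$

*members.*

**Proof.** Assign to $(x,f)$ a vertex $\tilde x$ that minimizes $f$ over $\tilde\Pi$. Let $s_1,\dots,s_p$ be the slack functions of the facets through $\tilde x$, so that $0\le s_i\le C$ on $\tilde\Pi$. Then

$$f=f(\tilde x)+\sum_i\alpha_is_i\qquad\text{with }\alpha\ge0.$$

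Evaluation at the origin, where $s_i\ge1/\rho$, gives $\alpha_i\le C$. Since $f(\tilde x)\ge-2\rho\varepsilon$, evaluation at $x$ gives

$$\sum_i\alpha_is_i(x)\le2\rho\varepsilon. \tag{17}$$

Let $c\in(0,1)$ be a constant to be chosen, and put $\eta=c\delta/\varepsilon$. Divide the range of each $\alpha_i$ into $[0,c\delta]$ and intervals whose endpoints have ratio $1+\eta$. This takes $O(\frac\varepsilon\delta\log\frac2\delta)$ intervals.

Suppose that two members have the same vertex and the same $p$ intervals. Then $|\alpha_i-\alpha_i'|\le c\delta+\eta\min\{\alpha_i,\alpha_i'\}$ for all $i$. By (17),

$$f(x')+f'(x)=\sum_i(\alpha_i-\alpha_i')\big(s_i(x')-s_i(x)\big)\le Cc\delta+4\eta\rho\varepsilon .$$

For small $c$ this is at most $\delta$, a contradiction. $\square$

**Theorem 5.3** *Assume (3), and let $0<\varepsilon\le1/p$ and $0<\theta\le p$. All runs of Algorithms 1 and 2 satisfy*

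$$\max\{K_1,K_2\}\le C\big(\log(1/\varepsilon)\big)^C\,\min\{F(\varepsilon),V(\varepsilon)\}^\theta\ \varepsilon^{-(\sqrt p-\sqrt\theta)^2/2},$$

*where $C$ depends only on $p$.*

**Proof.** Consider the pairs $(y,v)$ of one run. At the cost of a factor $2^p$, we may keep only those for which $\lambda(v)$ has a given support. Write $y=\hat y+d$ with $\hat y\in\mathcal P\cap[0,1]^p$ and $d\ge0$. Since $0=\varphi(\hat y,v)+\lambda(v)^Td$, the vector $d$ vanishes on that support. So we can replace each $y$ by $\hat y$ without affecting Proposition 3.1. Now $y\in[0,1]^p$ and $v_p\in[0,1]$.

The convex bodies

$$\mathcal A_1:=\mathcal P\cap\{y:y\le2e\},\qquad\mathcal A_2:=\mathcal D\cap\{v:v_p\ge-1\}$$

have diameter at most $C$. They contain $[1,2]^p$ and $\{v:\lambda(v)\ge0,\ -1\le v_p\le0\}$, respectively. The pairs $(y,\varphi(\cdot,v))$ form a family as in Proposition 5.2 for $\mathcal A_1$, and the pairs $(v,\varphi(y,\cdot))$ form one for $\mathcal A_2$. In both cases $\delta=\varepsilon$, and $\rho$ depends only on $p$.

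Let $W$ be a smallest primal $\varepsilon$-description and $\Pi_1=\mathcal S(W)\cap\{y\le2e\}$. For $y\in\Pi_1$, the componentwise minimum of $y+\varepsilon e$ and $2e$ lies in $\mathcal A_1$ by (3). Thus

$$\mathcal A_1\subseteq\Pi_1\subseteq\mathcal A_1+\sqrt p\,\varepsilon\mathcal B.$$

Let $Y$ be a smallest dual $\varepsilon$-description and $\Pi_2=\mathcal S^*(Y)\cap\{v_p\ge-1\}$. For $v\in\Pi_2$ we have $v\in\mathcal A_2$ if $v_p\le0$, and $v-\varepsilon e^p\in\mathcal A_2$ otherwise. Thus

$$\mathcal A_2\subseteq\Pi_2\subseteq\mathcal A_2+\varepsilon\mathcal B.$$

One of $\Pi_1,\Pi_2$ is given by $n\le\min\{F(\varepsilon),V(\varepsilon)\}+p+1$ inequalities. Apply Propositions 5.1 and 5.2 to it, with error $\sqrt p\,\varepsilon$ and $\delta=\varepsilon$.

It remains to bound $\log n$. Choosing one point of $\mathcal P\cap[0,1]^p$ from each grid cube of side $\varepsilon$ that meets this set gives a dual $\varepsilon$-description. Hence $\log n\le C\log(1/\varepsilon)$. $\square$

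**Corollary 5.4** *Under the assumptions of Theorem 5.3, the following hold up to factors $C(\log(1/\varepsilon))^C$.*

(i) *Each of $K_1/K_2$, $K_2/K_1$, $F(\varepsilon)/V(\varepsilon)$ and $V(\varepsilon)/F(\varepsilon)$ is at most $\varepsilon^{-(\sqrt p-1)^2/2}$. For $p\le3$ each is at most one.*

(ii) *If one algorithm makes at most $\varepsilon^{-a}$ cuts, the other makes at most $\varepsilon^{-pa/(2a+1)}$.*

(iii) *If one algorithm makes at least $\varepsilon^{-(p-1)/2}$ cuts, every $\varepsilon$-description of either kind has at least that size.*

**Proof.** Use (5) and Theorem 5.3 with $\theta=1$, $\theta=p/(2a+1)^2$ and $\theta=1/p$, respectively. For $p\le3$, use in the proof of the theorem that a polytope with $n$ facets has at most $2n$ vertices. $\square$

**Remark 5.5** Ehrgott et al. (2012) find the boundary point as $\alpha s+(1-\alpha)\hat p$, where $\hat p$ is a fixed interior point of $\mathcal P$. Their dual variant uses an interior point $\hat d$ of $\mathcal D$ in the same way. Suppose that $\hat p-ce\in\mathcal P$ and $\hat d+ce^p\in\mathcal D$ for some $c\in(0,1]$, and that a cut is made only if $1-\alpha>\varepsilon$. Then (6) holds with $c\varepsilon$ in place of $\varepsilon$. So Theorem 5.3 also bounds the number of these cuts, with a constant depending on $p$ and $c$.

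## 6 Approximability of Convex Bodies

For a convex body $\mathcal A\subseteq\mathbb R^p$, let $n(\varepsilon)$ be the least number of vertices of a polytope within Hausdorff distance $\varepsilon$ of $\mathcal A$. The *vertex approximability*, which goes back to Schneider and Wieacker (1981), is

$$a_{\rm vert}:=\liminf_{\varepsilon\to0}\frac{\log n(\varepsilon)}{\log(1/\varepsilon)} .$$

Counting facets or maximal flags instead defines $a_{\rm fac}$ and $a_{\rm flag}$. Vernicos and Walsh (2021, Theorem 1) prove that the lower volume entropy $\operatorname{Ent}(\mathcal A)$ of the Hilbert metric equals $2a_{\rm flag}$.

**Theorem 6.1** *Let $a$ be $a_{\rm vert}$ or $a_{\rm fac}$. Then*

$$a\le a_{\rm flag}\le\frac{pa}{2a+1},\qquad\text{and hence}\qquad\operatorname{Ent}(\mathcal A)\le\frac{2pa}{2a+1}.$$

*For every divisor $q\ge2$ of $p$, the upper bounds are attained by a body with $a=(q-1)/2$.*

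**Proof.** The first inequality is trivial. Polarity about an interior point changes small Hausdorff distances by bounded factors. It exchanges vertices with facets and preserves the number of flags. So it suffices to treat $a=a_{\rm fac}$, which is finite by Dudley's bound.

After a dilation by $1+O(\varepsilon)$, an $\varepsilon$-approximating polytope contains $\mathcal A$ and lies in $\mathcal A+O(\varepsilon)\mathcal B$. A simple polytope has $p!$ flags at each vertex. Proposition 5.1, applied along a sequence that realizes $a$, gives $a_{\rm flag}\le\theta a+\gamma(\theta)$. Now take $\theta=p/(2a+1)^2$.

For equality, let $\mathcal A$ be the product of $k=p/q$ unit balls of dimension $q$. Dudley's bound in each factor gives $a_{\rm fac}\le(q-1)/2$. Let $u$ lie in the product of the $k$ unit spheres. An $\varepsilon$-approximating polytope has a vertex $x$ with $u^Tx\ge k-\sqrt k\,\varepsilon$ and $\|x\|\le\sqrt k+\varepsilon$, so that $\|x-u\|=O(\sqrt\varepsilon)$. The product of spheres has dimension $p-k$. Therefore

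$$\frac{p-k}2\le a_{\rm vert}\le a_{\rm flag}\le\frac{p\,a_{\rm fac}}{2a_{\rm fac}+1}\le\frac{p-k}2,$$

and equality holds throughout. $\square$

In particular, a body whose volume entropy has the largest possible value $p-1$ has $a_{\rm vert}=a_{\rm fac}=(p-1)/2$.

## 7 Extremal Examples

Let $k\le p$ and $q$ be positive integers with $kq\ge p$, and write $p=p_1+\dots+p_k$ with $1\le p_j\le q$. Both examples are built from $k$ grids in independent flats, following the idea of Amenta et al. (2012).

Use coordinates $w=(s_1,\dots,s_{k-1},u_1,\dots,u_k)$ on $\mathbb R^{p-1}$, where $u_j\in\mathbb R^{p_j-1}$, and put $s_k=-\sum_{j<k}s_j$. For a positive integer $M$, consider the affine functions

$$\ell_{j,g}(w):=s_j+\|g\|^2-2g^Tu_j,\qquad j\in[k],\quad g\in\{0,\tfrac1{2M},\tfrac2{2M},\dots,1\}^{p_j-1}.$$

There are at most $k(2M+1)^{q-1}$ of them. Let $\ell$ be their pointwise minimum.

There are $(M+1)^{p-k}$ tuples $c=(g_1,\dots,g_k)$ of grid points whose entries are all multiples of $1/M$. For each of them put $\ell_c=\frac1k\sum_j\ell_{j,g_j}$, and define a point $w^c$ by

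$$u_j=g_j,\qquad s_j=\|g_j\|^2-\frac1k\sum_i\|g_i\|^2.$$

Then $\ell_{j,g}(w^c)=\|g-g_j\|^2-\frac1k\sum_i\|g_i\|^2$. Together with the identity $\ell_{j,g}+\ell_{j,g'}=2\ell_{j,(g+g')/2}+\frac12\|g-g'\|^2$, this gives

$$\ell_c(w^c)=\ell(w^c),\qquad\ell_c+\ell_{c'}\ge2\ell+\frac1{2kM^2}\quad(c\ne c'). \tag{18}$$

The points $w^c$ and the coefficients of all these functions are bounded independently of $M$. Below, $\eta\in(0,1)$ is a sufficiently small constant depending on $p$. For small $\varepsilon$, we let $M$ be the largest integer with $4kM^2\varepsilon<\eta^2$. We assume that the algorithms use extreme optimal solutions of their linear programmes.

**Example 7.1** Here the dual algorithm makes fewer cuts. Let $\Lambda=\{\lambda\ge0:e^T\lambda=1\}$. Fix an affine map $T$, independent of $M$, such that $T(\Lambda)$ contains all points $w^c$. For an affine function $f$ on $\mathbb R^{p-1}$ define $y(f)\in\mathbb R^p$ by

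$$\lambda^Ty(f)=\tfrac12+\eta f(T\lambda)\qquad(\lambda\in\Lambda).$$

Let $P$ have the columns $y(\ell_{j,g})$, which lie in $[0,1]^p$, and let $\mathcal X$ be the standard simplex. Each iteration of Algorithm 2 finds a new column, so $K_2\le k(2M+1)^{q-1}$.

By (18), each $y(\ell_c)$ minimizes a weighted sum over $\mathcal P$. By (4), a primal $\varepsilon$-description must then contain some $v$ with $\varphi(y(\ell_c),v)\le\varepsilon$. For $v\in\mathcal D$ and $c\ne c'$, (18) gives

$$\varphi(y(\ell_c),v)+\varphi(y(\ell_{c'}),v)\ge\frac\eta{2kM^2}>2\varepsilon .$$

No $v$ serves two tuples, so $F(\varepsilon)\ge(M+1)^{p-k}$.

**Example 7.2** Here the primal algorithm makes fewer cuts. Put $\xi(y)=(y_1-y_p,\dots,y_{p-1}-y_p)$. For an affine function $f$ define $v(f)$ by

$$\varphi(y,v(f))=\frac{e^Ty}p-\frac1{4p}+\eta^2f\big(\xi(y)/\eta\big)\qquad(y\in\mathbb R^p).$$

This is possible because the coefficients of $y$ on the right sum to one. The points $v=v(\ell_{j,g})$ satisfy $\lambda(v)\ge e/(2p)$ and $v_p\le1/(2p)$. Let $P=I$ and

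$$\mathcal X=\mathcal P=\{y\ge0:\varphi(y,v(\ell_{j,g}))\ge0\text{ for all }j,g\}.$$

If $y\ge0$ has a coordinate larger than one, only sign constraints can be tight at $y$. So (3) holds.

All rows of $A$ are nonnegative and sum to one. The feasible set in step (k2) of Algorithm 1 is thus a simplex whose vertices correspond to these rows. Each iteration adds a new row, so $K_1\le k(2M+1)^{q-1}+2p$.

Define $y^c$ by $\xi(y^c)=\eta w^c$ and $e^Ty^c/p=1/(4p)-\eta^2\ell(w^c)$. This point is close to $e/(4p)$ and belongs to $\mathcal P$, and $\varphi(y^c,v(\ell_c))=0$. Hence $v(\ell_c)+ze^p\notin\mathcal D$ for $z>0$. By (4), a dual $\varepsilon$-description must contain some $y$ with $\varphi(y,v(\ell_c))\le\varepsilon$. For $y\in\mathcal P$ and $c\ne c'$, (18) gives

$$\varphi(y,v(\ell_c))+\varphi(y,v(\ell_{c'}))\ge\frac{\eta^2}{2kM^2}>2\varepsilon .$$

Therefore $V(\varepsilon)\ge(M+1)^{p-k}$.

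**Theorem 7.3** *Let $k\le p$ and $kq\ge p$, and let $\varepsilon$ be sufficiently small. There is a problem satisfying (3) on which Algorithm 2, using extreme optimal solutions, makes $O(\varepsilon^{-(q-1)/2})$ cuts, while Algorithm 1 makes $\Omega(\varepsilon^{-(p-k)/2})$ cuts. The same is true with the algorithms exchanged. Consequently:*

(i) *If $p=kq$ and $\theta=k/q$, the exponent of $1/\varepsilon$ in Theorem 5.3 cannot be lowered.*

(ii) *Each ratio in Corollary 5.4 (i) can be $\Omega\big(\varepsilon^{-\lfloor(\sqrt p-1)^2\rfloor/2}\big)$.*

**Proof.** The first statements follow from the two examples and (5), since $M=\Theta(\varepsilon^{-1/2})$. In case (i) we have $\theta(q-1)/2+\gamma(\theta)=(p-k)/2$.

For (ii), put $m=\lceil2\sqrt p\rceil$, $k=\lfloor m/2\rfloor$ and $q=\lceil m/2\rceil$. Then $kq=\lfloor m^2/4\rfloor\ge p$ and

$$(p-k)-(q-1)=p+1-m=\lfloor(\sqrt p-1)^2\rfloor.\qquad\square$$

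Table 1 lists the resulting exponents.

| $p$ | 2, 3 | 4 | 5 | 6 | 7 | 8 | 9 | 16 |
|---|---|---|---|---|---|---|---|---|
| Lower bound, Theorem 7.3 | 0 | 0.5 | 0.5 | 1 | 1 | 1.5 | 2 | 4.5 |
| Upper bound, Corollary 5.4 | 0 | 0.5 | 0.764 | 1.051 | 1.355 | 1.672 | 2 | 4.5 |
| Earlier upper bound (1) | 0 | 0.75 | 1 | 1.667 | 2 | 2.625 | 3 | 6.563 |

Table 1: Exponent of $1/\varepsilon$ in the largest ratio between the primal and the dual side (upper bounds rounded up).

The bounds agree for $p\le4$ and for every square $p$. In the remaining dimensions they differ by less than $1/2$, and we do not know the exact exponent.
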